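# Binary Segmentation by Likelihood in Degree-corrected Stochastic Block Models: When Are Communities Kept Whole?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spectral clustering is run with too few clusters, it merges true communities and does not cut through them. We ask whether the likelihood does the same. The answer depends on the numbers $n_+$ and $n_-$ of positive and negative eigenvalues of the block matrix. At the population level, an optimal assortative split cuts at most $n_-$ communities, and an optimal disassortative split cuts at most $n_+-1$. If $(n_+-1)n_-=0$, every under-fitted maximum likelihood partition keeps communities whole. Binary segmentation by likelihood then reaches the $K_0$ true communities in $K_0-1$ steps, and a ratio estimator of $K_0$ without threshold or penalty is consistent whenever the average degree diverges. For every other pair $(n_+,n_-)$, these conclusions fail on open sets of models. Communities can be cut even when only one cluster is missing, and binary segmentation can overshoot $K_0$ by at least $(n_+-1)n_-$. The proofs rest on a convexity inequality for mutual information.

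## 1 Introduction

Many methods for choosing the number of communities in a network fit block models of increasing size and compare the fits. Their analysis requires a description of the fit when the working number $K$ is below the true number $K_0$. The usual description is that each fitted cluster is a union of true communities.

Ma, Su and Zhang (2021), henceforth MSZ, prove this for spectral clustering in the degree-corrected stochastic block model (DCSBM). Jin, Ke, Luo and Wang (2023) prove it for another spectral method, under severe degree heterogeneity, and call it the non-splitting property. To pass from $K$ to $K+1$ clusters, MSZ borrow binary segmentation from change-point analysis. They choose the split by k-means on eigenvectors and then score it by a pseudo likelihood ratio.

In change-point analysis, the split is chosen by the test statistic itself. This works because the population statistic peaks at a true change point (Vostrikova, 1981; Venkatraman, 1992). The design of MSZ therefore raises a question. *Does the best likelihood split of a network follow the boundaries of the true communities, so that binary segmentation could dispense with the eigenvectors?*

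Earlier work does not settle this. Bickel and Chen (2009) and Zhao, Levina and Zhu (2012) treat the likelihood at $K=K_0$. Wang and Bickel (2017), followed by Hu et al. (2020) and Cerqueira and Leonardi (2020), describe the best fit at $K=K_0-1$ by merging two true blocks. We show that this description needs an extra hypothesis. Further consistency results for penalized likelihood (Cerqueira et al., 2023; arXiv:2612.10641) need only a gap between the under-fitted and true likelihoods. Li et al. (2022) analyze recursive spectral bisection when the block matrix has a binary tree structure.

Our population problem has a close relative in information theory. Geiger and Amjad (2016) maximize mutual information over one clustering applied to both variables. They observe that soft clusterings can beat hard ones, and they discuss special cases where hard ones are optimal.

We answer the question through the inertia of the block matrix. We bound the number of communities that an optimal split can cut, and we determine exactly which inertias exclude cuts. For those inertias we obtain the non-splitting property of the likelihood at every $K\le K_0$, a normal limit for the under-fitted likelihood ratio, and consistency of the minimum-ratio estimator. For all other inertias we construct open sets of counterexamples. In them the spectral step of MSZ cannot be replaced by the likelihood.

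Section 2 defines the procedures and Section 3 states the results. Section 4 gives a three-community example, and Section 5 concludes. The proofs are in the Supplemental Materials.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\iota$ be a vector of ones. A dot in a subscript denotes summation over that index. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write w.p.a.1 for "with probability approaching one", and $X_n\asymp a_n$ if $c\le X_n/a_n\le C$ w.p.a.1.

## 2 Methodology

### 2.1 Degree-corrected SBM

Let $Z_0:[n]\to[K_0]$ be the true labeling. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=\rho_n\theta_i\theta_jH_{Z_0(i)Z_0(j)}.$$
We define $P_{ii}$ by the same formula. Put $d=n\rho_n$ and $\pi_{kn}=n^{-1}\sum_{i:Z_0(i)=k}\theta_i$.

**Assumption 1.**

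1. $K_0$ and $H$ are fixed. $H$ is symmetric and nonsingular, with positive entries.
2. $0<\underline\theta\le\theta_i\le\overline\theta$ for constants $\underline\theta,\overline\theta$, and $\pi_{kn}\to\pi_k>0$.
3. $\rho_n\to0$ and $d\to\infty$.

Assumption 1 is in force throughout. For statements that hold at every node, we add the degree condition of MSZ.

**Assumption 2.** $d\ge C_1\log n$, for a sufficiently large $C_1$ depending on $H,\pi,\underline\theta,\overline\theta$.

### 2.2 Estimation of the memberships

For a nonnegative matrix $Q$, not necessarily square, define
$$\Psi(Q)=\sum_{u,v}Q_{uv}\Lambda_{uv}(Q),\qquad \Lambda_{uv}(Q)=\log\frac{Q_{uv}Q_{\cdot\cdot}}{Q_{u\cdot}Q_{\cdot v}},$$
omitting terms with $Q_{uv}=0$. Thus $\Psi(Q)$ is $Q_{\cdot\cdot}$ times the mutual information of the table $Q/Q_{\cdot\cdot}$. The function $\Psi$ is continuous and homogeneous of degree one. At a positive table its gradient is $\Lambda(Q)$.

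For a labeling $Z:[n]\to[K]$, let
$$O_{uv}(Z)=\sum_{Z(i)=u,\;Z(j)=v}A_{ij},\qquad \ell(Z)=\Psi(O(Z)).$$
This is twice the profile log-likelihood ratio of Karrer and Newman (2011) against one community. If $Z(i)=u$ and $Z(j)=v$, the fitted mean is $\hat P_{ij}(Z)=A_{i\cdot}A_{j\cdot}O_{uv}/(O_{u\cdot}O_{v\cdot})$. Up to a diagonal correction, these are the fitted means of MSZ. We have
$$\ell(Z')-\ell(Z)=\sum_{i,j}A_{ij}\log\frac{\hat P_{ij}(Z')}{\hat P_{ij}(Z)},$$
so the individual degrees cancel, as they do in the pseudo likelihood ratio.

We consider two estimators. Ties are broken arbitrarily.

* The *maximum likelihood labeling* $\hat Z_K$ maximizes $\ell$ over all $Z:[n]\to[K]$.
* *Binary segmentation* starts from $\hat Z_1^b\equiv1$. A split of $\hat Z_K^b$ moves some nodes of one cluster to the new label $K+1$. The split with the largest $\ell$ is $\hat Z_{K+1}^b$.

### 2.3 Estimation of the number of communities

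Let $G_1$ be the number of edges, and let $G_K=\ell(\hat Z_K^b)-\ell(\hat Z_{K-1}^b)$ for $K\ge2$. For a fixed $K_{\max}\ge K_0$, set
$$R(K)=\frac{G_{K+1}}{G_K},\qquad \hat K=\operatorname*{arg\,min}_{1\le K\le K_{\max}}R(K).$$
This is the likelihood counterpart of the estimator $\hat K_1$ of MSZ. They show that $\hat K_1$ does not under-estimate, and they obtain consistency by adding a threshold.

## 3 Theory

### 3.1 Identification of the pseudo true memberships

Let $\Gamma=\operatorname{diag}(\pi)H\operatorname{diag}(\pi)$ and $\langle a,b\rangle=a^\top\Gamma b$. Define $\Gamma_n$ in the same way from the $\pi_{kn}$. These matrices have the same inertia $(n_+,n_-)$ as $H$, and $n_+\ge1$.

**Definition 3.1.** The model is *pure* if $n_-=0$ or $n_+=1$. Otherwise it is *mixed*.

Positive definite block matrices are pure, including the diagonally dominant ones discussed by MSZ. So are planted partition models, whether assortative or disassortative, and all models with $K_0\le2$. For $K_0=3$, purity means $\det H>0$.

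An *allocation* is a nonnegative $K_0\times K$ matrix $W$ whose rows sum to one. A labeling $Z$ has the allocation
$$W_{ku}(Z)=\frac1{n\pi_{kn}}\sum_{i:\,Z_0(i)=k,\;Z(i)=u}\theta_i .$$
Community $k$ is *cut* if row $k$ has at least two positive entries. An allocation or labeling is *whole* if no community is cut. The population counterpart of $\ell(Z)/(nd)$ is
$$\mathcal I(W)=\Psi(W^\top\Gamma W).$$
Let $\mathcal I_K^*$ be its maximum over allocations with $K$ columns.

A split of an allocation replaces one column by two nonnegative columns with the same sum. A *population path* is a sequence $W_1=\iota,W_2,\dots$ in which each $W_{K+1}$ is a split of $W_K$ with the largest $\mathcal I$. For two columns $a,b$, put
$$\Delta(a,b)=\langle a,a\rangle\langle b,b\rangle-\langle a,b\rangle^2 .$$
The pair is *assortative* if $\Delta>0$ and *disassortative* if $\Delta<0$.

**Theorem 3.1.**

1. *Let $a,b$ be two columns of $W$. Suppose that $W$ is a local maximum of $\mathcal I$ under transfers between these columns. Then*
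$$\#\{k:a_kb_k>0\}\le\begin{cases}n_-&\text{if }\Delta(a,b)>0,\\ n_+-1&\text{if }\Delta(a,b)<0.\end{cases}$$
2. *Suppose that the model is pure and $K\le K_0$. Every maximizer of $\mathcal I$ with $K$ columns is whole and has no zero column. The same holds for $W_K$ on every population path. In particular, $W_{K_0}$ is a permutation matrix.*

We add three comments.

First, the theorem does not follow from the convexity of mutual information in a channel. The same channel $W$ acts on both ends of an edge, so the table $W^\top\Gamma W$ is quadratic in $W$. Our substitute is the following bound along a transfer $(a+th,b-th)$, valid when $\Delta(a,b)\ne0$:
$$\frac12\frac{d^2\mathcal I}{dt^2}\Big|_{t=0}\ \ge\ \langle h^\perp,h^\perp\rangle\,\log\frac{\langle a,a\rangle\langle b,b\rangle}{\langle a,b\rangle^2}.\tag{3.1}$$
Here $h^\perp$ is the component of $h$ that is $\Gamma$-orthogonal to $a$ and $b$. Lemma B.3 proves this bound.

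Second, part 2 also holds for the sparse SBM without degree correction. With $Q=W^\top\Gamma W$, its population criterion is, up to a constant,
$$\mathcal I(W)+2\sum_uQ_{u\cdot}\log\frac{Q_{u\cdot}}{(W^\top\pi)_u}.\tag{3.2}$$
The added term is convex in $W$, does not decrease under a split, and is unchanged by a split into proportional columns. The proof therefore carries over.

Third, in a pure model any two disjoint nonzero columns have $\Delta\ne0$. The exceptional set $\mathbb W_K$ in Assumption 5 of MSZ requires $\Delta=0$ for the two new clusters. That assumption is therefore automatic in pure models.

### 3.2 Properties of the estimated memberships

**Theorem 3.2.** *Suppose that the model is pure and $K\le K_0$. Then the following hold w.p.a.1.*

1. *$\hat Z_K$ differs on at most $Cn/d$ nodes from a whole labeling whose allocation maximizes $\mathcal I$.*
2. *$\hat Z_K^b$ differs on at most $Cn/d$ nodes from a whole labeling whose allocation is the $K$-th term of a population path. For $K=K_0$, that labeling is $Z_0$ up to a permutation of labels.*
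3. *Under Assumption 2, both statements hold with no exceptional nodes.*

The corresponding spectral result, Theorem 3.2 of MSZ, assumes distinct eigenvalues and unique pseudo true memberships. Neither is needed here. Part 3 also has a computational consequence. Once the communities have been recovered exactly, every under-fitted maximum likelihood labeling can be found w.p.a.1 by checking a bounded number of mergers.

### 3.3 Properties of the likelihood ratio and the estimated number of communities

Let $\mathcal B_{K,n}=nd\max_W\Psi(W^\top\Gamma_nW)$, where $W$ has $K$ columns.

**Theorem 3.3.** *Let $2\le K\le K_0$.*

1. *If the model is pure and Assumption 2 holds, then $\ell(\hat Z_K)-\mathcal B_{K,n}=O_p(\sqrt{nd})$. If the maximizer $W$ of $\mathcal I$ is also unique up to the order of its columns, then with $Q=W^\top\Gamma W$,*
$$\frac{\ell(\hat Z_K)-\mathcal B_{K,n}}{\sqrt{nd}}\rightsquigarrow N\Big(0,\ 2\sum_{u,v}Q_{uv}\Lambda_{uv}(Q)^2\Big).$$
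2. *If no maximizer of $\mathcal I$ with $K$ columns is whole and $\mathcal I_K^*>\mathcal I_{K-1}^*$, then $\ell(\hat Z_K)-\mathcal B_{K,n}\asymp n\sqrt d$.*

A cut thus produces a bias that is $\sqrt n$ times the scale of the normal limit. There are exponentially many ways to cut a community in given proportions, and the likelihood selects one that fits the noise. The order $n\sqrt d$ is familiar from extremal cuts of random graphs (Dembo, Montanari and Sen, 2017).

**Theorem 3.4.** *If the model is pure, then*
$$G_K\asymp nd\quad(K\le K_0),\qquad G_K\asymp n\quad(K_0<K\le K_{\max}+1).$$
*Hence $R(K_0)\asymp1/d$, $R(K)\asymp1$ for every $K\ne K_0$, and $P(\hat K=K_0)\to1$.*

The bounds are two-sided at every over-fitted step, which is why no threshold is needed. We also need neither Assumption 2 nor a condition on the sizes of the over-fitted clusters.

### 3.4 Mixed models

No other condition on the inertia can replace purity.

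**Theorem 3.5.** *Let $n_+\ge2$, $n_-\ge1$ and $K_0=n_++n_-$. Fix any $\pi$.*

1. *For each $2\le K<K_0$, there is a nonempty open set of matrices $H$ with this inertia on which the hypotheses of Theorem 3.3(2) hold. On this set, $\hat Z_K$ differs from every whole labeling on at least $cn$ nodes w.p.a.1.*
2. *Let $N=n_+(n_-+1)=K_0+(n_+-1)n_-$. There is a nonempty open set of matrices $H$ with this inertia on which $G_K\asymp nd$ for all $K\le N$. On this set, $P(\hat K\ge N)\to1$ whenever $K_{\max}\ge2^{K_0-1}$.*

Part 2 also defeats every rule that stops at the first gain below a threshold of order $o(nd)$.

The examples consist of a large disassortative part and a few communities of small volume whose edges are mostly internal. Each disassortative split cuts all the small communities, because this places their edges between clusters. The first split cuts $n_+-1$ communities, so the second bound in Theorem 3.1(1) is attained.

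## 4 A Numerical Example

Cuts do not require small communities or unequal degrees. Take three communities of equal size, $\theta_i\equiv1$, and
$$H=\begin{pmatrix}1&2&6\\2&5&2\\6&2&1\end{pmatrix}.$$
The eigenvalues are $9,3,-5$, so the model is mixed. The table compares the nontrivial whole allocations for $K=2$ with one that halves the second community.

| First column of $W$ | $9\,\mathcal I(W)$ | Value |
|---|---|---|
| $(1,0,0)$ or $(0,0,1)$ | $\log\frac13+16\log\frac43+10\log\frac56$ | 1.681 |
| $(0,1,0)$ | $5\log\frac53+8\log\frac23+14\log\frac76$ | 1.469 |
| $(1,\frac12,0)$ | $\frac{17}2\log\frac{17}{27}+\frac{37}2\log\frac{37}{27}$ | 1.897 |

The cut beats every merger, and it continues to do so under small perturbations of the model. All row sums of $H$ are equal, so the added term in (3.2) is constant. The same conclusion therefore holds without degree correction.

Thus the best fit with $K_0-1$ blocks need not merge two true blocks. This affects descriptions of the under-fitted maximizer and the centering of its likelihood ratio. It does not contradict the consistency of penalized likelihood criteria.

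## 5 Conclusion

The likelihood keeps communities whole in all models of a given inertia if and only if $(n_+-1)n_-=0$. In that case binary segmentation by likelihood recovers both the communities and their number.

Our converse gives an open set in each mixed class, and it does not classify individual mixed matrices. The worst-case number of clusters at which a population path stops gaining is between $n_+(n_-+1)$ and $2^{K_0-1}$, and we have not determined it. Finally, we analyze exact maximizers and make no claim about local search algorithms.

# Supplemental Materials

## A Proofs of results in Section 3

Define $\bar O(Z)$ as $O(Z)$ with $P$ in place of $A$. Then $\bar O(Z)=nd\,W(Z)^\top\Gamma_nW(Z)$. Put $\Xi(Z)=O(Z)-\bar O(Z)$. The norm of a table is its largest absolute entry. The *gain* of a split is the resulting increase of the criterion.

### A.1 Proof of Theorem 3.1

**Part 1.** Let $F=\{k:a_kb_k>0\}$. If $h$ is supported on $F$, the transfer $(a+th,b-th)$ is feasible for small $|t|$. The second derivative of $\mathcal I$ along it is therefore at most zero. The logarithm in (3.1) has the sign of $\Delta$, so
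$$\Delta\,\langle h^\perp,h^\perp\rangle\le0 .$$
If $h\ne0$ and $h^\perp=0$, the strict form of Lemma B.3 makes the second derivative positive, which is impossible. Hence the vectors $h^\perp$ form a subspace $V$ of dimension $\#F$.

If $\Delta>0$, the form $\langle\cdot,\cdot\rangle$ is nonpositive on $V$. Then $V$ meets the positive eigenspace of $\Gamma$ only at zero, so $\#F\le n_-$.

If $\Delta<0$, the form is nonnegative on $V\oplus\mathbb Ra$, since $\langle a,a\rangle>0$ and $a$ is orthogonal to $V$. Thus $\#F+1\le n_+$.

**Part 2.** We use two facts. The first holds for any inertia.

*(F1) Splitting a column with one positive entry has zero gain. If a column $s$ has $s_k,s_l>0$ and $\Gamma_{kk}\Gamma_{ll}\ne\Gamma_{kl}^2$, some split of it has positive gain.*

In the first case the new columns are proportional, and both terms in Lemma B.1 vanish. In the second case,
$$\Delta(a,s-a)=\langle a,a\rangle\langle s,s\rangle-\langle a,s\rangle^2$$
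cannot vanish for all $0\le a\le s$, since $\Gamma$ would then have rank one on the support of $s$. When it is nonzero, the first term in Lemma B.1 is positive.

*(F2) Suppose that the model is pure, $s=a+b$ has at least two positive entries, and $s_k>0$. If $s$ and all other entries are fixed, $\mathcal I$ is strictly convex in $a_k\in[0,s_k]$.*

The columns $a,b$ are linearly independent for all but at most one $a_k\in(0,s_k)$. Consider a point where they are independent.

* If $n_-=0$, then $\Delta>0$ and $\langle h^\perp,h^\perp\rangle\ge0$.
* If $n_+=1$, the form is negative definite on the orthogonal complement of $a$. Then $\Delta<0$ and $\langle h^\perp,h^\perp\rangle\le0$.

In both cases the right side of (3.1) is nonnegative. For the $k$-th coordinate vector $h$ we have $\langle h,s\rangle>0$, so $h\ne h^\perp$ and the inequality is strict. Since $\mathcal I$ is smooth on the open interval and continuous on its closure, (F2) follows. The signs of $\Delta$ just found also show that all $2\times2$ principal minors of a pure $\Gamma$ are nonzero.

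Now let $W$ be a maximizer with $K\le K_0$ columns. If it had a zero column, another column would have two positive entries, and (F1) would improve $W$. So there is no zero column.

Suppose that columns $a,b$ share a community. By (F2), $a+b$ has only one positive entry. Merging these columns gives a maximizer with a zero column, a contradiction. Thus $W$ is whole.

Finally, suppose that $W_K$ on a population path is whole with no zero column, and $K<K_0$. By (F1), the best split has positive gain. Its parent column thus has at least two positive entries, and both new columns are nonzero. By (F2), they share no community. Induction completes the proof. ∎

### A.2 Proof of Theorem 3.2

We follow the localization scheme of Bickel and Chen (2009), with the margin supplied by (F2).

**Step 1. A linear margin.** Let $W^*$ be either a maximizer with $K$ columns or the $K$-th term of a population path. There are finitely many such matrices, since they are whole.

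Consider moving mass of one community from its label to another label. For a maximizer, call every such move *admissible*. For a term of a path, call it admissible if it is between the two labels of the last split.

The receiving column is nonzero, so $\mathcal I$ is strictly convex along an admissible move by (F2). Its value at the end of the move is at most $\mathcal I(W^*)$. Its derivative at $W^*$ is therefore negative.

**Step 2. A local expansion.** Let $Z^*$ be the whole labeling with allocation $W^*$. Fix a small $\delta>0$, and take $r_n$ from Lemma B.4. Thus $r_n=O(n)$, and $r_n=0$ under Assumption 2.

Suppose that $Z$ differs from $Z^*$ on $m\le\delta n$ nodes, and put $D=W(Z)-W^*$. Then $\|D\|\le Cm/n$. By Lemma B.4, w.p.a.1 and uniformly in $Z$,
$$O(Z)-O(Z^*)=nd\,(D^\top\Gamma W^*+W^{*\top}\Gamma D)+O(\delta md+r_n).$$
After division by $nd$, both tables are within $C\delta$ of the positive table $W^{*\top}\Gamma W^*$. The mean value theorem gives
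$$\ell(Z)-\ell(Z^*)=nd\sum_{k,u}\frac{\partial\mathcal I(W^*)}{\partial W_{ku}}D_{ku}+O(\delta md+r_n),\tag{A.1}$$
with an implied constant that does not depend on $\delta$.

The linear term is a sum over the $m$ relabeled nodes. Each contributes $O(d)$. By Step 1, a node whose move is admissible contributes at most $-cd$. We choose $\delta$ so small that the term $O(\delta md)$ is at most $cmd/2$.

**Step 3. The maximum likelihood labeling.** By Lemma B.5, $\hat Z_K$ is w.p.a.1 within $\delta n$ nodes of some $Z^*$ whose allocation is a maximizer. Then
$$0\le\ell(\hat Z_K)-\ell(Z^*)\le-cmd/2+Cr_n,$$
so $m\le Cr_n/d$.

**Step 4. Binary segmentation.** By Lemma B.5, w.p.a.1 there is a population path with whole labelings $Z_K^*$ such that $\hat Z_K^b$ differs from $Z_K^*$ on $m_K\le\delta n$ nodes for all $K\le K_0$. For small $\delta$, the two paths split the same label at each step.

All but at most $m_{K-1}$ of the $m_K$ discrepancies are admissible moves. Hence
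$$\ell(\hat Z_K^b)-\ell(Z_K^*)\le-cm_Kd/2+Cm_{K-1}d+Cr_n .$$
On the other hand, some split of $\hat Z_{K-1}^b$ differs from $Z_K^*$ on at most $m_{K-1}$ nodes. By optimality and (A.1),
$$\ell(\hat Z_K^b)-\ell(Z_K^*)\ge-Cm_{K-1}d-Cr_n.\tag{A.2}$$
Thus $m_K\le C(m_{K-1}+r_n/d)$. Since $m_1=0$, all three parts follow. ∎

### A.3 Proof of Theorem 3.3

Write $\xi_{ij}=A_{ij}-P_{ij}$ for $i\ne j$.

**Part 1.** Consider the finitely many whole labelings that use all $K$ labels. By Theorem 3.2, $\ell(\hat Z_K)$ is w.p.a.1 the maximum of $\Psi(O(Z))$ over them. By Theorem 3.1 applied to $\Gamma_n$, $\mathcal B_{K,n}$ is the maximum of $\Psi(\bar O(Z))$ over them.

For each such $Z$ we have $\|\Xi(Z)\|=O_p(\sqrt{nd})$. Taylor expansion gives
$$\Psi(O(Z))-\Psi(\bar O(Z))=2\sum_{i<j}\xi_{ij}\Lambda_{Z(i)Z(j)}(\bar O(Z))+O(d)+O_p(1).$$
The term $O(d)=o(\sqrt{nd})$ comes from the diagonal of $P$. The summands are independent, centered and bounded. The variance of the leading term, divided by $nd$, tends to $2\sum Q_{uv}\Lambda_{uv}(Q)^2$, where $Q=W(Z)^\top\Gamma W(Z)$. This proves the first claim.

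Under uniqueness, both maxima are w.p.a.1 attained at the same fixed whole labeling. The Lindeberg theorem gives the second claim.

**Part 2.** Since $\mathcal I_K^*>\mathcal I_{K-1}^*$, no maximizer $W$ has a zero column. Moreover, the rows of $\Lambda(W^\top\Gamma W)$ are distinct. Otherwise two rows of the table would be proportional, and their labels could be merged without loss.

By Lemma B.5, $W(\hat Z_K)$ approaches the compact set of maximizers. The function $\Psi$ is Lipschitz near the corresponding tables. Lemma B.4 therefore gives $\ell(\hat Z_K)\le\mathcal B_{K,n}+Cn\sqrt d$ w.p.a.1.

For the lower bound, let $W^{(n)}$ attain $\mathcal B_{K,n}$, and put $\Lambda=\Lambda(W^{(n)\top}\Gamma_nW^{(n)})$. By Lemma B.5 and compactness, the following hold for all large $n$, after relabeling:

* every column sum of $W^{(n)}$ is at least $c$;
* $W^{(n)}_{k1},W^{(n)}_{k2}\ge c$ for some community $k$;
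* $|\Lambda_{1v}-\Lambda_{2v}|\ge c$ for some label $v$.

Sort community $k$ by $\theta_i$, and form $\lfloor c'n\rfloor$ disjoint pairs of consecutive nodes, with $c'$ small. Each pair will receive the labels 1 and 2 in some order. The total $\theta$-weight of label 1 varies by at most $\overline\theta$ over all choices of these orders.

We can therefore label the unpaired nodes deterministically so that $W(Z)=W^{(n)}+O(1/n)$ for every choice. A positive fraction of all nodes are unpaired and have label $v$.

For a pair $(i,i')$, define
$$Y_{ii'}=\sum_{j\text{ unpaired}}(\xi_{ij}-\xi_{i'j})(\Lambda_{1Z(j)}-\Lambda_{2Z(j)}).$$
Give label 1 to $i$ if $Y_{ii'}>0$, and to $i'$ otherwise. The variables $Y_{ii'}$ are independent, with second moments of order $d$ and fourth moments $O(d^2)$. By Hölder's inequality, $E|Y_{ii'}|\ge c\sqrt d$. Chebyshev's inequality then gives $\sum|Y_{ii'}|\ge cn\sqrt d$ w.p.a.1.

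In $\sum_{i\ne j}\xi_{ij}\Lambda_{Z(i)Z(j)}$, the terms joining a pair to unpaired nodes add up to
$$|Y_{ii'}|+\sum_{j\text{ unpaired}}(\xi_{ij}+\xi_{i'j})(\Lambda_{1Z(j)}+\Lambda_{2Z(j)}).$$
The last sum has deterministic coefficients. Edges among paired nodes, and edges among unpaired nodes, are independent of $Z$. Hence
$$\sum_{i\ne j}\xi_{ij}\Lambda_{Z(i)Z(j)}=\sum|Y_{ii'}|+O_p(\sqrt{nd}).$$
Finally, $\Psi(\bar O(Z))=\mathcal B_{K,n}+O(d)$, and the Taylor remainder is $O(\|\Xi(Z)\|^2/(nd))=O_p(n)$. Thus $\ell(\hat Z_K)\ge\ell(Z)\ge\mathcal B_{K,n}+cn\sqrt d$ w.p.a.1. ∎

### A.4 Proof of Theorem 3.4

Clearly $G_1\asymp nd$. Up to step $K_0$ there are finitely many population paths, and all their gains are positive. Lemmas B.4 and B.5 give $G_K\asymp nd$ for $K\le K_0$.

**Step 1. The upper bound for $K>K_0$.** Put $\mathcal D(x,y)=x\log(x/y)-x+y$. Let $Z$ be a refinement of $Z_0$ with a bounded number of labels, and write $O=O(Z)$ and $O^0=O(Z_0)$.

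If cluster $u$ lies in community $k$, set $x_u=O_{u\cdot}/O^0_{k\cdot}$ and $y_u=W_{ku}(Z)$. Within each community, $x$ and $y$ are probability vectors. For $u$ in community $k$ and $v$ in community $l$, we have $\bar O_{uv}=\bar O^0_{kl}y_uy_v$. Direct substitution gives
$$\sum_{u,v}\mathcal D(O_{uv},\bar O_{uv})=\ell(Z)-\ell(Z_0)+\sum_{k,l}\mathcal D(O^0_{kl},\bar O^0_{kl})+2\sum_uO_{u\cdot}\log\frac{x_u}{y_u}.$$
The last two sums are nonnegative.

If $X$ is a sum of independent Bernoulli variables, the Chernoff bound gives $P(\mathcal D(X,EX)\ge t)\le2e^{-t}$. We apply it to $O_{uv}$ for $u\ne v$ and to $O_{uu}/2$. Replacing $EO_{uu}$ by $\bar O_{uu}$ costs at most $Cd$, because
$$\mathcal D(x,y')\le\mathcal D(x,y)+y'-y\qquad\text{for }y'\ge y.$$
A union bound over the $e^{O(n)}$ labelings shows that $\ell(Z)\le\ell(Z_0)+Cn$ for all such refinements, w.p.a.1.

Refining a labeling cannot decrease $\ell$. Passing to the common refinement with $Z_0$, we get the same bound for every labeling with at most $K_{\max}+1$ labels. By (A.2) and Theorem 3.2, $\ell(\hat Z_{K_0}^b)\ge\ell(Z_0)-Cn$. Thus $G_K\le Cn$ for $K_0<K\le K_{\max}+1$.

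**Step 2. The lower bound.** We show that w.p.a.1 every labeling with at most $K_{\max}$ labels has a split with gain at least $cn$. This step does not use purity. It adapts the graph discrepancy bound of Erdős, Goldberg, Pach and Spencer (1988).

Let $S$ be the largest cluster, and let $A_S$ be its adjacency matrix. Put
$$\sigma=\iota^\top A_S\iota,\qquad B=A_S-A_S\iota\iota^\top A_S/\sigma .$$
Lemma B.4 gives $\sigma\ge cnd$.

Every degree has mean and variance $O(d)$. So, for large $C$, the nodes of degree above $Cd$ have total degree $O_p(n)$. Hence at least $\sigma/2$ ordered adjacent pairs in $S$ have both degrees at most $Cd$. For these pairs, $B_{ij}\ge1-C^2d^2/\sigma\ge1/2$, because $d/n\to0$. Each row contains at most $Cd$ of them. Therefore
$$\sum_i\Big(\sum_jB_{ij}^2\Big)^{1/2}\ge c\sigma/\sqrt d .$$
By Khintchine's inequality, there are sign vectors $x,y$ with $x^\top By\ge c\sigma/\sqrt d$.

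Write $x^\top By=z_+^\top Bz_+-z_-^\top Bz_-$, where $z_\pm=(x\pm y)/2$. Each $z_\pm$ has the form $1_T-1_{T'}$ with $T,T'$ disjoint. For such a vector $z$,
$$z^\top Bz=2\,1_T^\top B1_T+2\,1_{T'}^\top B1_{T'}-1_{T\cup T'}^\top B1_{T\cup T'}.$$
Thus some $T\subset S$ has $\epsilon:=1_T^\top B1_T/\sigma$ with $|\epsilon|\ge c/\sqrt d$.

In the normalized $2\times2$ table of $(T,S\setminus T)$, each entry differs from the product of its margins by $\pm\epsilon$. By Lemma B.1 and Pinsker's inequality, this split gains at least $8\sigma\epsilon^2\ge cn$.

The claims about $R(K)$ and $\hat K$ follow, since $d\to\infty$. ∎

### A.5 Proof of Theorem 3.5

For fixed $\pi$, choosing $H$ is equivalent to choosing $\Gamma$. Let $M=n_-+1$ and $\Omega=\iota\iota^\top-\frac12I_M$. The matrix $\Omega$ has positive entries and inertia $(1,M-1)$, so it is pure.

**Step 1. A perturbation argument.** Let $\Gamma^0$ be a nonsingular symmetric matrix with positive entries and order less than $K_0$. Consider the open set of $K_0\times K_0$ matrices
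$$\mathcal U_\eta=\{(\Gamma^0\oplus\eta I)+E:\ E=E^\top,\ 0<E_{kl}<\eta^2\}.$$
Call the communities in the two blocks *large* and *small*. For small $\eta$, each small community adds one positive eigenvalue to the inertia of $\Gamma^0$.

Take $\eta\to0$, matrices in $\mathcal U_\eta$, and a convergent sequence of maximizers or population paths for them. By Lemma B.5, the large rows of the limit form a maximizer or a population path for $\Gamma^0$. Let $W$ be the limiting maximizer or a term of the limiting path. Suppose that its table $Q=W^\top(\Gamma^0\oplus0)W$ is positive.

Replacing a small row $w_0$ by $w$ changes the table by $\eta(ww^\top-w_0w_0^\top)+O(\eta^2)$. It therefore changes the criterion by
$$\eta\{w^\top\Lambda(Q)w-w_0^\top\Lambda(Q)w_0\}+o(\eta).$$
Hence *each small row of $W$ maximizes $w^\top\Lambda(Q)w$ over its feasible set.* For a maximizer, that set is the simplex. For a term of a path, only the two coordinates of the last split vary, with their sum fixed.

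Suppose that $\Gamma^0=\Omega$ and $K\le M$. By Theorem 3.1, the large communities form whole groups of sizes $k_1,\dots,k_K\ge1$. Then $Q_{uv}=k_uk_v-\frac12k_u1\{u=v\}$, and on the simplex
$$w^\top\Lambda(Q)w=\text{const}-\sum_u\kappa_uw_u^2,\qquad\kappa_u=-\log\Big(1-\frac1{2k_u}\Big)>0.\tag{A.3}$$

**Step 2. Proof of part 1.** If $K\le M$, take $\Gamma^0=\Omega$. The maximizer of (A.3) has all coordinates positive, so every small community is cut in the limit.

If $K>M$, take the $K\times K$ matrix
$$\Gamma^0=(\Omega\oplus2M^2I_{K-M})+\zeta\iota\iota^\top$$
with a small fixed $\zeta>0$. For any allocation $V$ of the large communities, the log-sum inequality gives
$$\Psi(V^\top\Gamma^0V)\le\Psi(V^\top\Gamma^0)\le\Psi(\Gamma^0).$$
The second inequality is strict if two communities share a label, because no two rows of $\Gamma^0$ are proportional. The maximizers with $K$ columns are therefore permutation matrices, and we may take $Q=\Gamma^0$.

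As $\zeta\to0$,
$$\frac{e^{\Lambda_{uv}(Q)}}{Q_{\cdot\cdot}}\to\begin{cases}(M-\frac12)^{-2}&u\ne v,\ \ u,v\le M,\\[2pt] \frac12(M-\frac12)^{-2}&u=v\le M,\\[2pt] \frac12M^{-2}&u=v>M.\end{cases}$$
For small $\zeta$, the point $w=(\frac12,\frac12,0,\dots,0)$ thus beats every vertex of the simplex. Again every small community is cut in the limit.

In both cases the matrices in $\mathcal U_\eta$ have inertia $(n_+,n_-)$. A limit of whole allocations is whole. So, for small $\eta$, no matrix in $\mathcal U_\eta$ has a whole maximizer.

The inequality $\mathcal I_K^*>\mathcal I_{K-1}^*$ holds for $\Gamma^0$, whose maximizers have no zero column. It persists by continuity. The claim about $\hat Z_K$ follows from Lemma B.5, since the compact set of maximizers is disjoint from the finite set of whole allocations.

**Step 3. Population paths in part 2.** Take $\Gamma^0=\Omega$, with $n_+-1$ small communities. If two coordinates in (A.3) have a fixed positive sum, both are positive at the maximum. By induction on $K\le M$, every small row of the limiting $W_K$ is strictly positive.

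Hence, for small $\eta$, every population path of every $\Gamma\in\mathcal U_\eta$ has at least
$$M+(n_+-1)M=N$$
positive entries in $W_M$. All $2\times2$ principal minors of such a $\Gamma$ are also nonzero. Fix one such $\Gamma$.

By (F1), a path has positive gains until the first index $T$ at which every column has one positive entry. Afterwards its gains are zero. We have $T\ge K_0>M$, and splitting never reduces the number of positive entries. Thus $T\ge N$.

We next show that $T\le2^{K_0-1}$. Let $(a,b)$ be a best split of a column $s$, with positive gain. Consider the splits $(s-tb,tb)$, for which $\Delta=t^2\Delta(a,b)$. Their gain is convex in $t$:

* if $\Delta(a,b)\ne0$, this follows from (3.1) with $h^\perp=0$;
* if $\Delta(a,b)=0$, the first term in Lemma B.1 vanishes and the second is convex.

The gain is zero at $t=0$ and positive at $t=1$, so it is strictly larger at any feasible $t>1$. By optimality, no such $t$ exists. Thus $a$ has strictly smaller support than $s$, and by symmetry so does $b$. The tree of splits with positive gain has depth at most $K_0-1$, which gives the bound. This argument applies to any $\Gamma$.

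**Step 4. Proof of part 2.** The population paths of a fixed length form a compact set, so their gains at steps $2,\dots,N$ are bounded below. Lemmas B.4 and B.5 give $G_K\asymp nd$ for $K\le N$. Hence $R(K)\asymp1$ for $K<N$.

If $K_{\max}\ge2^{K_0-1}$, the same lemmas give $G_{K_{\max}+1}=o_p(nd)$. All sample gains are positive w.p.a.1, by Step 2 of Section A.4. Therefore
$$\prod_{K=1}^{K_{\max}}R(K)=\frac{G_{K_{\max}+1}}{G_1}=o_p(1).$$
The smallest ratio tends to zero in probability, so its index is at least $N$ w.p.a.1. ∎

## B Technical lemmas

**Lemma B.1.** *Let $Q$ be a symmetric nonnegative $K\times K$ table, and let $Q'$ be obtained by merging labels 1 and 2. Let $Q^\circ$ be the upper left $2\times2$ block of $Q$. Let $X$ have the two rows $(Q_{u1}+Q_{u2},Q_{u3},\dots,Q_{uK})$, $u=1,2$. Then*
$$\Psi(Q)-\Psi(Q')=\Psi(Q^\circ)+2\Psi(X),$$
*and both terms are nonnegative. If $Q=W^\top\Gamma W$, then along a transfer between the first two columns of $W$, the table $Q'$ is constant and $\Psi(X)$ is convex.*

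*Proof.* With $\phi(x)=x\log x$, every table satisfies
$$\Psi(Q)=\sum_{u,v}\phi(Q_{uv})-\sum_u\phi(Q_{u\cdot})-\sum_v\phi(Q_{\cdot v})+\phi(Q_{\cdot\cdot}).$$
Substituting the four tables gives the identity. The terms are nonnegative because mutual information is.

For the last claim, let $s$ be the fixed sum of the two columns. The entries of $X$ are inner products of one of these columns with $s$ or with a fixed column. Thus $X$ is affine along the transfer, and its column sums are constant. Up to a constant, $\Psi(X)=\sum X_{uv}\log(X_{uv}/X_{u\cdot})$. This is convex because $x\log(x/y)$ is jointly convex. ∎

For $0<p<1$, put $q=1-p$ and
$$f(p,\epsilon)=\Psi\begin{pmatrix}\alpha&\gamma\\\gamma&\beta\end{pmatrix},\qquad\alpha=p^2+\epsilon,\quad\beta=q^2+\epsilon,\quad\gamma=pq-\epsilon .$$
This is the mutual information of two Bernoulli($p$) variables with covariance $\epsilon$. The next lemma says that it is convex in $(p,\sqrt{|\epsilon|})$, for either sign of $\epsilon$.

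**Lemma B.2.** *If $\alpha,\beta,\gamma>0$ and $\epsilon\ne0$, then*
$$\Sigma=\begin{pmatrix}\frac12f_{pp}&\epsilon f_{p\epsilon}\\ \epsilon f_{p\epsilon}&\epsilon f_\epsilon+2\epsilon^2f_{\epsilon\epsilon}\end{pmatrix}$$
*is positive definite.*

*Proof.* Put $\nu=pq$. We use the identities
$$\alpha+\beta+2\gamma=1,\qquad\alpha\beta=\gamma^2+\epsilon=(\nu+\epsilon)^2+\epsilon(p-q)^2.\tag{B.1}$$
Differentiating $f=\phi(\alpha)+\phi(\beta)+2\phi(\gamma)-2\phi(p)-2\phi(q)$ gives
$$L:=f_\epsilon=\log\frac{\alpha\beta}{\gamma^2},\qquad J:=f_{\epsilon\epsilon}=\frac1\alpha+\frac1\beta+\frac2\gamma=\frac{\nu+\epsilon}{\alpha\beta\gamma},$$
$$f_{p\epsilon}=\frac{2p}\alpha-\frac{2q}\beta+\frac{2(p-q)}\gamma=\frac{2(p-q)\epsilon}{\alpha\beta\gamma},$$
$$\frac12f_{pp}=L+\frac{2p^2}\alpha+\frac{2q^2}\beta+\frac{(p-q)^2}\gamma-\frac1\nu=L-2\epsilon J+\frac\epsilon{\gamma\nu}.$$
Since $L$ has the sign of $\epsilon$, we have $\Sigma_{22}>0$.

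By (B.1), $4\epsilon^2J^2+\epsilon f_{p\epsilon}^2=4\epsilon^2/(\alpha\beta\gamma^2)$. Hence
$$\begin{aligned}\det\Sigma&=\epsilon\Big[L^2+\frac{\epsilon L}{\gamma\nu}+\frac{2\epsilon^2J}{\gamma\nu}-\frac{4\epsilon^2}{\alpha\beta\gamma^2}\Big]\\&=\epsilon\Big[L^2+\frac{\epsilon L}{\gamma\nu}-\frac{2\epsilon^2}{\alpha\beta\gamma\nu}\Big].\end{aligned}$$
Set $z=\epsilon/\gamma^2>-1$. Then $\alpha\beta=\gamma^2(1+z)$ and $L=\log(1+z)$. Using $\nu=\gamma+\epsilon$, we obtain
$$\det\Sigma=\frac{\epsilon^2L^2+\gamma\,\epsilon\,g(z)}\nu,\qquad g(z)=L^2+zL-\frac{2z^2}{1+z}.$$
It remains to show that $g(z)$ has the sign of $z$. The logarithmic mean $z/L$ of $1$ and $1+z$ lies between their geometric and arithmetic means.

For $z>0$ this gives $L\ge2z/(2+z)$, so
$$g(z)\ge\frac{2z^3}{(1+z)(2+z)^2}>0.$$
For $-1<z<0$ it gives $|L|\le|z|/\sqrt{1+z}$, so
$$g(z)\le\frac{z^2}{\sqrt{1+z}}-\frac{z^2}{1+z}<0.\qquad∎$$

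**Lemma B.3.** *Let $a,b$ be columns of an allocation with $\Delta(a,b)\ne0$. Suppose that the transfer $(a+th,b-th)$ is feasible for small $|t|$. Then (3.1) holds, and it is strict if $h\ne h^\perp$.*

*Proof.* Put $s=a+b$. Both sides of (3.1) are homogeneous of degree one in $\Gamma$, so we may assume $\langle s,s\rangle=1$. Let
$$p=\langle a,s\rangle,\qquad e=a-ps,\qquad\epsilon=\langle e,e\rangle=\Delta(a,b).$$
The Gram matrix of $a,b$ is then the table defining $f(p,\epsilon)$. The vectors $s,e$ form an orthogonal basis of the span of $a,b$, so we can write $h=xs+ye+h^\perp$. Along the transfer,
$$p(t)=p+tx,\qquad\epsilon(t)=(1+ty)^2\epsilon+t^2\langle h^\perp,h^\perp\rangle.$$
By the chain rule,
$$\frac12\frac{d^2}{dt^2}f(p(t),\epsilon(t))\Big|_{t=0}=(x,y)\,\Sigma\,(x,y)^\top+f_\epsilon\,\langle h^\perp,h^\perp\rangle.$$
Here $f_\epsilon$ is the logarithm in (3.1). By Lemma B.2, the first term is positive unless $x=y=0$. By Lemma B.1, the rest of $\mathcal I$ is convex in $t$. ∎

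**Lemma B.4.** *Fix $K$ and $\delta>0$. There is a constant $C_\delta$ such that, with $r_n=C_\delta n$, the following hold w.p.a.1.*

1. *$\|\Xi(Z)\|\le Cn\sqrt d$ for all $Z:[n]\to[K]$.*
2. *$\|\Xi(Z)-\Xi(Z^*)\|\le\delta md+r_n$ whenever $Z^*$ is whole and $Z$ differs from it on $m$ nodes.*

*If $d/\log n$ exceeds a sufficiently large constant, part 2 holds with $r_n=0$.*

*Proof.* Up to a diagonal term $O(d)$, each entry of $\Xi(Z)$ is a sum of independent, centered, bounded variables with total variance $O(nd)$. Bernstein's inequality and a union bound over $K^n$ labelings prove part 1.

In part 2, only pairs containing a relabeled node contribute. The variance is $O(md)$, and the diagonal term is $O(m\rho_n)$. For given $Z$ and $Z^*$, Bernstein's inequality bounds the failure probability by $C\exp\{-c_\delta(md+r_n)\}$.

There are boundedly many $Z^*$, and at most $\min\{K^n,(nK)^m\}$ labelings at distance $m$ from each. Use the first count when $r_n=C_\delta n$, and the second when $r_n=0$. ∎

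**Lemma B.5.**

1. *Suppose that a sequence of nonnegative symmetric matrices converges to $\Gamma$. Any limit of allocations that maximize the corresponding criteria up to $o(1)$ is a maximizer for $\Gamma$. Any limit of paths of a fixed length, whose splits are optimal up to $o(1)$, is a population path for $\Gamma$.*
2. *For fixed $K$, the distance from $W(\hat Z_K)$ to the set of maximizers tends to zero in probability. So does the distance from $(W(\hat Z_j^b))_{j\le K}$ to the set of population paths.*

*Proof.* The function $\Psi(W^\top\Gamma W)$ is uniformly continuous in $(W,\Gamma)$ on bounded sets. A split is specified by a column $s$ and a vector $w\in[0,1]^{K_0}$, through $a_k=w_ks_k$. This parameter set is compact and does not depend on $W$. Hence the value of the best split is also continuous in $(W,\Gamma)$. Part 1 follows by passing to the limit.

By Lemma B.4(1) and $\Gamma_n\to\Gamma$,
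$$\sup_Z\big|\ell(Z)/(nd)-\mathcal I(W(Z))\big|=o_p(1).$$
Since the $\theta_i$ are bounded, every allocation is within $O(1/n)$ of some $W(Z)$. Likewise, every split of $W(Z)$ is within $O(1/n)$ of the allocation of a split of $Z$. The sample maximizers and splits are therefore optimal for $\mathcal I$ up to $o_p(1)$. Part 2 follows from part 1 and compactness. ∎
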